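# Quadratic Steering Lower Bounds for Reinforcement Learning: Escaping Batch Hardness Takes $d^2$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear action-value functions in dimension $d$, batch reinforcement learning can require exponentially many queries on problems that an adaptive learner solves quickly (Zanette, 2021). We ask how many *bits* must flow from the observations back to the data collector to remove this gap. For policy evaluation and for best policy identification, we prove that $n$ deterministically chosen queries require
$$\sum_{j=1}^d \log^+(\mathcal N_j/n)$$
bits. Here $\mathcal N_1$ is Zanette's lower bound and $\mathcal N_j$ is its analogue for a hidden subspace of dimension $j$. The bound is tight up to an additive $\tilde O(d)$ for every discount factor and every $n\ge d$. For polynomial $n$ it is quadratic in $d$, whereas the batch bound implies only a linear one. Quadratic growth persists for randomized learners at long horizons. In contrast, if the sender knows the dynamics, a topological argument shows that the first term of the sum suffices for policy evaluation, up to $O(d\log d)$, with any feature map.

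## 1. Introduction

In many uses of reinforcement learning (RL), one party collects the data and another analyzes it. The analyst influences the collection only through instructions. Batch RL allows no instructions, and adaptive RL allows arbitrarily detailed ones. This work determines what happens in between.

**The batch barrier.** Zanette (2021) lets an *oracle* choose the best a priori queries, each of which returns the exact reward and transition function. He shows that $\mathcal N_1\ge(1-\gamma^2)^{-(d-1)/2}$ queries can be necessary at discount factor $\gamma$, even when every policy has a linear action-value function. His instances hide a single spherical cap. They become easy once the oracle is told where the cap is, which takes $O(d)$ bits at fixed $\gamma$.

**Measuring adaptivity in bits.** Suppose that the oracle does not see the data but may receive $b$ *steering bits* from the analyst, over any number of rounds. It can then produce at most $2^b$ query sets. Their union is a batch design, so the batch barrier gives $b\ge\log(\mathcal N_1/n)$. This leaves open whether a message about as long as one parameter vector always repairs batch RL.

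<p align="center"><b>How much must the oracle be told before polynomially many queries suffice?</b></p>

### 1.1 Contributions

Write $H=1/(1-\gamma)$. We show that

1. the batch bound is the first term of a longer lower bound, $b\ge\sum_j\log^+(\mathcal N_j/n)$;
2. this bound gives the whole trade-off between queries and bits on our problem, and for fixed $\gamma$ and polynomial $n\geq d$ the optimal number of bits is
$$(1+o(1))\,\frac{d^2}{4\ln 2}\Big(\ln\frac1{1-\gamma^2}-\gamma^2\Big);$$
3. randomized learners need $\Omega(d\min\{d,H\})$ bits, which is tight up to logarithmic factors when there are two actions;
4. if the analyst knows the dynamics, all terms after the first disappear.

There are two *technical* contributions. The first is an adversary that shrinks a hidden subspace at random, using a law under which the costs of successive discoveries multiply. The second is a Sperner-type theorem for Bellman equations: a short list of $d$-point designs, depending only on the features and on $\gamma$, always contains a nonsingular one.

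### 1.2 Literature

The closest work after Zanette (2021) is Johnson et al. (2024), who measure adaptivity in rounds. They prove that polynomially many queries need $\Omega(\log\log d)$ batches, and that $d$ fully adaptive queries suffice when the features fill the ball. We take from them the idea of hiding a subspace instead of a line. Our adaptive upper bounds quantize their idea of eliminating one unknown direction at a time. We know of no earlier superlinear bound on steering bits in this model.

Wang et al. (2021), Amortila et al. (2020) and Foster et al. (2022) prove lower bounds for fixed data distributions. Hanna et al. (2022) limit communication in the opposite direction, by quantizing bandit rewards. Dagan et al. (2019) and Marsden et al. (2022) prove superlinear *memory* bounds for linear prediction and convex optimization. Our analyst has unlimited memory and sees all data exactly.

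We also use resisting oracles (Nemirovski and Yudin, 1983) and the nearest-point method of Dudley (1974) and Bronshtein and Ivanov (1975). Our degree argument is a relative of the matroid Sperner lemma of Lovász (1980).

## 2. Preliminaries

We consider Markov decision processes (MDPs) with discount factor $\gamma\in(0,1)$, rewards in $[-1,1]$ and a start state $s^\star$. A *problem* is a known class of MDPs with common states, actions and feature map $\phi$. Features lie in the unit ball $\mathcal B\subset\mathbb R^d$, with $d\ge2$.

A policy $\pi$ is *realizable* if $Q^\pi=\phi^\top\theta$ for some $\theta\in\mathcal B$. The Bellman equation at a state-action pair $z$ then reads
$$r(z)=\psi(z)^\top\theta,\qquad \psi(z)=\phi(z)-\gamma\,\mathbb E_{s'\sim p(z)}\,\phi(s',\pi(s')).\tag{1}$$

We write $\log$ for $\log_2$, $\log^+$ for its positive part, and $P_W$ for the orthogonal projection onto $W$. The symbol $\tilde O$ hides factors logarithmic in $d$ and $H$. For a unit vector $x$ and a uniformly random $j$-dimensional subspace $W$, let
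$$p_j=\Pr(\|P_Wx\|>\gamma),\qquad \mathcal N_j=1/p_j,\qquad \Lambda(n)=\sum_{j=1}^d\log^+\frac{\mathcal N_j}{n}.$$
Then $\mathcal N_1\ge\dots\ge\mathcal N_d=1$. For $1\le j<d$, the variable $\|P_Wx\|^2$ has law $\mathrm{Beta}(\frac j2,\frac{d-j}2)$. In particular, $\mathcal N_1$ is exactly the quantity $\mathcal N(\gamma,d)$ of Zanette (2021).

## 3. Batch Reinforcement Learning with Steering

A learner consists of an oracle and an analyst. The analyst plays the role of Zanette's batch algorithm.

> **Protocol (RL with $n$ queries and $b$ steering bits)**
>
> 1. *(Input)* Both parties know the problem. The analyst also receives the target policy, if there is one.
> 2. *(Query selection)* Using only the bits received so far, the oracle submits a state-action pair, requests a bit from the analyst, or stops.
> 3. *(Data collection)* The exact reward and transition function of each submitted pair go to the analyst. Steps 2 and 3 repeat, with at most $n$ queries and $b$ bits in total.
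> 4. *(Output)* The analyst returns an estimate $\widehat Q$ or a policy $\hat\pi$.

### 3.1 Evaluation Criterion

A learner is *$(\epsilon,\delta)$-sound* if it succeeds with probability greater than $1-\delta$ on every instance. Success means

- $\sup_a|Q^\pi-\widehat Q|(s^\star,a)<\epsilon$ for off-policy evaluation (OPE);
- $V^\star(s^\star)-V^{\hat\pi}(s^\star)<\epsilon$ for best policy identification (BPI).

### 3.2 Deterministic and Randomized Learners

As in Zanette (2021), a *deterministic* learner may randomize only its final answer. The case $b=0$ is then his policy-free batch model. In a *randomized* learner, the two parties share an unlimited random seed, and the budgets hold for every seed. All strategies are measurable.

Our lower bounds use the bit budget in only one way: for a fixed seed, the query set takes at most $2^b$ values over all instances. They therefore bound the number of distinct query sets that *any* adaptive algorithm must be able to produce.

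## 4. Intuition

Let $W$ be the subspace of directions in which the equations (1) do not yet determine $\theta$. Consider a query with feature $x$. If $\|P_Wx\|\le\gamma$, the environment can move to the feature $P_Wx/\gamma$. Then $\psi$ is orthogonal to $W$ and the query is wasted. To make progress, the oracle must hit the tube $\{\|P_Wx\|>\gamma\}$, which occupies a fraction $1/\mathcal N_j$ of the sphere when $\dim W=j$.

Steering one of $n$ queries into this tube costs about $\log(\mathcal N_j/n)$ bits. The difficulty is to show that these costs add up. The tubes are nested, so bits about one may help with all the others. Indeed, Theorem 4 shows that an analyst who can foresee the environment's responses pays only once.

Our adversary prevents this reuse by drawing each new subspace after the hit has occurred. The draw makes the successful query about as far from the new subspace as a random vector would be.

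## 5. Quadratic Lower Bounds

### 5.1 The Hard Problems

The state space is $\{s^\star\}\cup\mathcal B$. A state $x\in\mathcal B$ has the single action $x$. The action set of $s^\star$ is $\mathcal B$ in the **ball problem** and $\{\pm e_1\}$ in the **two-action problem**. The features are $\phi(s,a)=a$.

An instance $M_{F,\theta}$ is given by a measurable map $F:\mathcal B\to\mathcal B$ and a vector $\theta\in\mathcal B$. Action $a$ leads deterministically to $F(a)$ and pays
$$r(a)=(a-\gamma F(a))^\top\theta .$$
The class contains all such instances with $|r|\le1$.

Discounted rewards telescope, so $Q^\pi(s,a)=a^\top\theta$. Thus **every policy is realizable**, and the target policy for OPE can be any fixed policy. We identify a query with its action $x\in\mathcal B$. The ball problem has the states, actions and features of Zanette's Theorem 3, but allows more transition maps.

### 5.2 The Trade-off Between Queries and Bits

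**Theorem 1 (Steering Lower Bound).** *Let $\gamma\in(0,1)$, $d\ge2$ and $n\ge1$. Every deterministic learner that is $(1,1/2)$-sound for OPE or for BPI on the ball problem satisfies*
$$b\ \ge\ \Lambda(n).$$

Setting $b=0$ gives $n\ge\mathcal N_1$, which is Zanette's bound with the same constant. The next corollary combines Theorem 1 with Theorem 3(a) below. Let $\mathrm{kl}(t,g)=t\ln\frac tg+(1-t)\ln\frac{1-t}{1-g}$.

**Corollary 1 (Exact Rate).** *Fix $\gamma$ and let $d\to\infty$, with $n\ge d$ and $(\ln n)/d\to\nu$. The least number of bits for which a deterministic $(1,1/2)$-sound learner exists on the ball problem is*
$$\frac{d^2}{\ln 2}\int_0^{\gamma^2}\Big(\tfrac12\mathrm{kl}(t,\gamma^2)-\nu\Big)_+dt\ +\ o(d^2).$$
*For $\nu=0$, the integral equals $\frac14\big(\ln\frac1{1-\gamma^2}-\gamma^2\big)$.*

For example, suppose that each instruction is a vector in $\mathbb R^d$ with $O(\log d)$ bits per coordinate. A deterministic learner with subexponentially many queries then needs $\Omega(d/\log d)$ instructions, even at $\gamma=1/2$.

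### 5.3 Randomized Learners

**Theorem 2 (Randomized Lower Bound).** *Consider a randomized learner for OPE or BPI. Suppose that it is $(1,1/3)$-sound on the ball problem, or $(\frac1{12\sqrt d},1/3)$-sound on the two-action problem. Then for every $1\le m<d$,*
$$b\ \ge\ \Big(1-\frac1d\Big)\sum_{j=1}^m\frac{d-j}2\,\log\frac{\gamma^2}{e^8\,j\,(1-\gamma^2)}\ -\ m\log(dn)-3 .$$
*In particular, let $n\le2^{d/2}$ and $d\to\infty$. If $H\ge10^5$, then $b=\Omega(d\min\{d,H\})$. If $H=d^{\omega(1)}$, then $b\ge(\frac14-o(1))\,d^2\log H$.*

In the last regime $\Lambda(n)=(\frac14+o(1))d^2\log H$ (Appendix A), so randomization does not even improve the leading constant.

### 5.4 Matching Upper Bounds

**Theorem 3 (Tightness).** *Deterministic learners achieve the following.*

*(a) For $n\ge d$, OPE and BPI on both problems are solved exactly with $\Lambda(n)+O(d\log(d\log 2H))$ bits.*

*(b) For $n\ge d$, every OPE problem with a realizable target policy, whatever its features, is solved exactly with*
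$$\min\{\Lambda(n)+O(d^2\log d),\ O(d^2\log 2H)\}\ \text{ bits}.$$

*(c) OPE and BPI on the two-action problem are solved to accuracy $\frac1{12\sqrt d}$ with $\tilde O(H)$ queries and $\tilde O(dH)$ bits.*

Part (b) limits any further improvement. For polynomial $n\geq d$, no OPE problem raises Theorem 1 by more than a constant factor at fixed $\gamma$, or by more than a factor $1+o(1)$ when $H=d^{\omega(1)}$. Parts (a) and (c) show that the rate $d\min\{d,H\}$ is tight for two actions, up to logarithmic factors.

## 6. Separation with Known Dynamics

Call the analyst *informed* if it is given the transition function in advance. It still does not know the rewards, and the oracle still knows only the problem.

**Theorem 4 (Only the First Term Survives).** *Let $n\ge d$. With an informed analyst, every OPE problem with a realizable target policy is solved exactly using one initial message of*
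$$\log^+(\mathcal N_1/n)+O(d\log d)\ \text{ bits}.$$
*On the ball problem, a deterministic $(1,1/2)$-sound learner with an informed analyst needs at least $\log^+(\mathcal N_1/n)$ bits.*

Thus $d$ queries that determine the value function can always be *described* in $\tilde O(d)$ bits. *Finding* an informative dataset from observations can take $\Omega(d^2)$ bits of steering, even if subexponentially many queries are allowed.

## 7. Proof of Theorem 1

Let $m$ be the number of indices $j$ with $\mathcal N_j>n$. We may assume $m\ge1$. Since $\mathcal N_d=1$, we have $m<d$, and
$$2^{-\Lambda(n)}=\prod_{j=1}^m np_j .$$

### 7.1 Setup: How the Hidden Subspace Shrinks

Let $\mathbb E_{\rm unif}$ denote expectation over a uniformly random flag $W_1\subset\dots\subset W_m$, where $\dim W_j=j$. For $x\neq0$, put
$$Y_j(x)=\|P_{W_j}x\|^2/\|x\|^2 ,$$
and let $g_j$ be its density. Rotation invariance gives two facts for $2\le j\le m$.

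- Given $W_j,\dots,W_m$, the space $W_{j-1}$ is a uniform hyperplane of $W_j$. If $Y_j=s$, then $Y_{j-1}$ has the law of $s\cdot\mathrm{Beta}(\frac{j-1}2,\frac12)$. Its density $k_j(y\mid s)$ is positive on $(0,s)$.
- Given $W_1,\dots,W_{j-1}$, the law of $Y_j$ depends only on $y=Y_{j-1}$. By Bayes' rule, its density at $s$ is $g_j(s)k_j(y\mid s)/g_{j-1}(y)$.

Define $f_1(x)=\mathbf 1\{Y_1(x)>\gamma^2\}$. For $j\ge2$, with $y=Y_{j-1}(x)$ and $s=Y_j(x)$, define
$$f_j(x)=\mathbf 1\{y\le\gamma^2<s\}\ \frac{g_{j-1}(y)}{(1-p_{j-1})\,k_j(y\mid s)} .$$
This is a function of $x$, $W_{j-1}$ and $W_j$.

**Lemma 1 (The Costs Multiply).**

*(i) If $j\geq 2$ and $Y_j(x)>\gamma^2$, then $f_j(x)$ is a probability density for $W_{j-1}$ with respect to the uniform law on hyperplanes of $W_j$.*

*(ii) For all fixed nonzero $x_1,\dots,x_m$,*
$$\mathbb E_{\rm unif}\prod_{j=1}^m f_j(x_j)\ \le\ p_1\prod_{j=2}^m\frac{p_j}{1-p_{j-1}} .$$

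*Proof.* By the first fact, the integral in (i) equals $\int_0^{\gamma^2}g_{j-1}(y)\,dy/(1-p_{j-1})=1$. By the second fact, almost surely,
$$\mathbb E_{\rm unif}[f_j(x_j)\mid W_1,\dots,W_{j-1}]=\frac{\mathbf 1\{Y_{j-1}(x_j)\le\gamma^2\}}{1-p_{j-1}}\int_{\gamma^2}^1g_j(s)\,ds\le\frac{p_j}{1-p_{j-1}} .$$
Apply this for $j=m,m-1,\dots,2$, and finish with $\mathbb E_{\rm unif}f_1(x_1)=p_1$. ∎

### 7.2 The Adversary

The adversary draws $W_m$ uniformly and starts at level $m$. It reports reward $0$ for every query, and it repeats its earlier answer if a query is repeated. It handles a new query $x$ at level $j$ in two steps.

1. If $\|P_{W_j}x\|>\gamma$, it records the *hit* $x_j=x$ and moves to level $j-1$. It draws $W_{j-1}$ from the density $f_j(x)$, or sets $W_0=\{0\}$ if $j=1$.
2. With $W$ the subspace of its current level, it reports the successor $P_Wx/\gamma$.

A hit satisfies $Y_j(x)>\gamma^2$ because $\|x\|\le1$, so the draw is defined by Lemma 1(i). After the draw, $\|P_{W_{j-1}}x\|\le\gamma$. Hence every reported successor lies in $\mathcal B$.

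Every transcript is that of an instance with $\theta=0$. The learner therefore respects its budgets, and its query set is one of at most $2^b$ fixed sets.

### 7.3 The Adversary Can Survive

To reach level $0$, the learner must make $m$ distinct hits from one of these sets. There are at most $2^b\,n(n-1)^{m-1}$ possible ordered tuples of hits.

Fix one tuple $(x_m,\dots,x_1)$. The probability that it occurs is the integral of $\prod_jf_j(x_j)$ against the uniform law, over the flags that produce it. This is at most the integral over all flags. Lemma 1(ii) gives
$$\Pr(\text{level }0\text{ is reached})\ \le\ 2^b\,np_1\prod_{j=2}^m\frac{(n-1)\,p_j}{1-p_{j-1}}\ \le\ 2^b\prod_{j=1}^mnp_j\ =\ 2^{\,b-\Lambda(n)} .$$
The second inequality holds because $np_{j-1}<1$ implies $n-1\le n(1-p_{j-1})$.

### 7.4 The Analyst Cannot Determine the Sign

Suppose that $b<\Lambda(n)$. Then some run ends with a nonzero subspace. Choose a unit vector $w$ in it. Let $F$ agree with the reported successors at the queried points, and set $F(x)=x$ elsewhere.

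At a queried point, $x-\gamma F(x)$ is orthogonal to a subspace containing $w$. So both $M_{F,w}$ and $M_{F,-w}$ pay reward $0$ there. Their other rewards are at most $1-\gamma$ in absolute value. Both instances belong to the class, and both produce this transcript.

For OPE, $Q^\pi(s^\star,w)=\pm1$, and no estimate has error below $1$ on both instances. For BPI, the optimal value is $1$ on both, while an action $a$ earns $\pm a^\top w$, which is nonpositive on at least one. In either task, the two success probabilities sum to at most $1$. This contradicts soundness. ∎

## 8. Discussion

The exponential batch bound measures the cost of locating one hidden direction. By Theorem 4, that is essentially the whole cost of describing a good dataset. By Theorem 1, a learner that must discover the dynamics pays again at every dimension.

Two limitations remain. For randomized learners on the ball problem with $H\ll d$, our bounds leave a gap between $dH$ and $d^2\log H$. Also, the upper bounds rely on exact observations, and we make no claim about their running time.

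## Appendix A. Caps and Tubes

**Lemma 2 (Caps and Slabs).** *Let $u$ be uniform on the unit sphere of $\mathbb R^D$, let $e$ be a unit vector, and let $t\in(0,1]$. Then*

*(i) $\Pr(|u^\top e|<t)\le t\sqrt D$;*

*(ii) $\Pr(1-(u^\top e)^2\le t)\le t^{(D-1)/2}$ if $D\ge2$.*

*Proof.* (i) The probability is $0$ for $D=1$ and $\frac2\pi\arcsin t\le t$ for $D=2$. For $D\ge3$, the density of $u^\top e$ is at most $\Gamma(\frac D2)/(\sqrt\pi\,\Gamma(\frac{D-1}2))\le\sqrt{D/2\pi}$.

(ii) The variable has law $\mathrm{Beta}(a,\frac12)$ with $a=\frac{D-1}2$, and
$$\int_0^ts^{a-1}(1-s)^{-1/2}ds=t^a\int_0^1s^{a-1}(1-ts)^{-1/2}ds\le t^aB(a,\tfrac12).\qquad∎$$

**Lemma 3 (Tubes).** *Let $1\le j<d$ and $t=j/d$. Then*

*(i) $\mathcal N_j\le4d\,e^{\frac d2\mathrm{kl}(t,\gamma^2)}$;*

*(ii) $\mathcal N_j\ge e^{\frac d2\mathrm{kl}(t,\gamma^2)}$ if $t<\gamma^2$;*

*(iii) $\mathcal N_j\ge2^{-d}H^{(d-j)/2}$.*

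*Proof.* (i) Put $a=j/2$ and $c=(d-j)/2$. Since $s^{a-1}\ge\gamma^j$ on $[\gamma^2,1]$, we have $p_j\ge\gamma^j(1-\gamma^2)^c/(cB(a,c))$. Stirling's bounds give
$$B(a,c)\le\sqrt{2\pi}\,e^{1/3}\sqrt{1/a+1/c}\ t^a(1-t)^c\le8\,t^a(1-t)^c ,$$
and (i) follows.

(ii) This is Lemma 2.2(b) of Dasgupta and Gupta (2003), with their $\beta$ equal to $\gamma^2/t$.

(iii) We claim that $p_j\le2^{d/2}(1-\gamma^2)^c$. For $t<\gamma^2$, this follows from (ii) and $\mathrm{kl}(t,g)\ge(1-t)\ln\frac1{1-g}-\ln2$. For $t\ge\gamma^2$, the right side is at least $(2(1-t)^{1-t})^{d/2}\ge1$. Now use $1-\gamma^2\le2/H$. ∎

For $\gamma\ge1/2$, parts (i) and (iii) give $\log\mathcal N_j=\frac{d-j}2\log H+O(d)$. Hence
$$\Lambda(n)=\tfrac{d(d-1)}4\log H+O(d^2)\qquad\text{for }n\le2^d .$$
Since $\mathcal N_1$ increases with $\gamma$, we also have $\log\mathcal N_1=O(d\log2H)$ for all $\gamma$.

**Proof of Corollary 1.** By Theorems 1 and 3(a), the optimum is $\Lambda(n)+o(d^2)$. For $j<\gamma^2d$, Lemma 3 gives $\ln\mathcal N_j=\frac d2\mathrm{kl}(j/d,\gamma^2)+O(\log d)$. At the largest such $j$ this is $O(\log d)$, so by monotonicity the remaining terms contribute $O(d\log d)$. The formula follows by convergence of Riemann sums. Finally,
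$$\int_0^g\mathrm{kl}(t,g)\,dt=-\frac{g^2}4+\frac12\ln\frac1{1-g}-\frac{1-(1-g)^2}4=\frac12\Big(\ln\frac1{1-g}-g\Big).\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Instance of the Class

The instance must now be chosen independently of the queries. Draw a uniform orthonormal frame $u_1,\dots,u_m$ and an independent uniform sign $\sigma$. Put $W_j=\mathrm{span}(u_1,\dots,u_j)$ and
$$\ell(x)=\max\{0\le j\le m:\|P_{W_j}x\|\le\gamma\},\qquad F(x)=P_{W_{\ell(x)}}x/\gamma,\qquad\theta=\sigma u_1 .$$
The reward is $0$ if $\ell(x)\ge1$ and $x^\top\theta$ otherwise. So the instance belongs to the class.

Let $x_j$ be the first query with $\|P_{W_j}x_j\|>\gamma$, if there is one. The same query may serve several indices. Let $\mathcal E$ be the event that $x_1$ exists. On $\mathcal E$, all the $x_j$ exist.

Outside $\mathcal E$, the transcript does not depend on $\sigma$. On the ball problem, an answer then succeeds for at most one sign, as in Section 7.4. The same holds on the two-action problem unless $|u_1^\top e_1|<\frac1{12\sqrt d}$, which has probability at most $\frac1{12}$ by Lemma 2(i). Soundness therefore implies
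$$\tfrac23<\tfrac12+\tfrac12\big(\Pr(\mathcal E)+\tfrac1{12}\big),$$
that is, $\Pr(\mathcal E)>\frac14$. We now bound $\Pr(\mathcal E)$ from above for each fixed seed.

### B.2 A First Hit Cannot Anticipate the Next Subspace

Every query before $x_j$ has $\ell\ge j$, so its answer is determined by $W_j,\dots,W_m$. These subspaces therefore determine whether $x_j$ exists and what it is. Conditionally on them, $u_j$ is uniform on the unit sphere of $W_j$. Define
$$E_j=\Big(\ln\frac{\|P_{W_j}x_j\|}{\sqrt j\,|u_j^\top x_j|}\Big)_+ ,$$
with $E_j=0$ if $x_j$ does not exist. Lemma 2(i) gives $\Pr(E_j>t)\le e^{-t}$, so $\mathbb E E_j^2\le2$.

Let $\bar E$ be the average of the $E_j$ with weights proportional to $d-j$. By convexity $\mathbb E\bar E^2\le2$, and hence
$$\Pr(\bar E>4)\le\tfrac18.\tag2$$

### B.3 Such Hits Are Unlikely for Fixed Queries

For $x\ne0$, define
$$G_j(x)=(d-j)\ln\frac{\|P_{W_{j-1}^\perp}x\|}{\|P_{W_j^\perp}x\|}.$$
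At $x=x_j$, the denominator is at most $\sqrt{1-\gamma^2}$. The numerator is at least $|u_j^\top x_j|\ge\gamma e^{-E_j}/\sqrt j$. So on $\mathcal E\cap\{\bar E\le4\}$,
$$\sum_{j=1}^mG_j(x_j)\ \ge\ L:=\sum_{j=1}^m\frac{d-j}2\ln\frac{\gamma^2}{e^8j(1-\gamma^2)} .\tag3$$

Now let $x$ be fixed. Given $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the sphere of $W_{j-1}^\perp$, a space of dimension $d-j+1$. The ratio defining $G_j(x)$ is the reciprocal of the sine of the angle between $u_j$ and $P_{W_{j-1}^\perp}x$. Lemma 2(ii) gives
$$\Pr(G_j(x)\ge t\mid u_1,\dots,u_{j-1})\le e^{-t}\qquad(t\ge0).$$
The conditional mean of $e^{(1-1/d)G_j(x)}$ is therefore at most $d$. By iterated conditioning and Markov's inequality, a fixed tuple satisfies (3) with probability at most $d^me^{-(1-1/d)L}$.

There are at most $2^bn^m$ possible tuples. Combining this with (2) and averaging over the seed,
$$\tfrac14<\Pr(\mathcal E)\le\tfrac18+2^b(dn)^me^{-(1-1/d)L}.$$
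This rearranges to the stated inequality.

For the first consequence, take $m=\lfloor\min\{d/2,H/10^5\}\rfloor$. Each logarithm in the sum is then at least $4$, so $b\ge m(d-1-\log(dn))-3$. For the second, take $m=d-1$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Eliminating One Direction at a Time

Call a finite set $X_j$ of pairs *$j$-revealing* if, on every instance and for every $j$-dimensional subspace $W$, some $z\in X_j$ has $P_W\psi(z)\ne0$.

**Lemma 4.** *Given $j$-revealing sets for $j=1,\dots,d$ and $n\ge d$, a deterministic learner finds $\theta$ with $n$ queries and $\sum_j\log^+(|X_j|/n)+O(d\log d)$ bits.*

*Proof.* Split each $X_j$ in advance into at most $\lceil2d|X_j|/n\rceil$ blocks of size at most $\lfloor n/d\rfloor$. The analyst maintains the orthogonal complement $W$ of all vectors $\psi$ observed so far. It sends $j=\dim W$.

If $j\geq1$, the analyst also names a block that is guaranteed to contain a pair with $P_W\psi(z)\neq0$, and the oracle queries that block. For each family $X_j$ constructed below, such a block can be chosen from $W$ alone; we verify this in each case and use the lemma only for these families.

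Each stage reduces $\dim W$, so each $j$ occurs at most once and there are at most $d$ stages. When $W=\{0\}$, the equations (1) determine $\theta$. ∎

**Part (a).** We use the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a probability measure and a suitably measurable family of VC dimension at most $D$, some set of $O(\frac Dp\log\frac2p)$ points meets every member of measure at least $p$.

The tubes $\{x:x^\top P_Wx>\gamma^2\}$ are halfspaces in the entries of $xx^\top$, so their VC dimension is $O(d^2)$. For $\dim W=j$ they have spherical measure $p_j$. Hence a set $X_j$ of $O(d^2\mathcal N_j\log2\mathcal N_j)$ unit vectors meets all of them.

Given $W$, the analyst selects $x\in X_j$ in its tube. On every instance, $\|P_W\psi(x)\|\ge\|P_Wx\|-\gamma>0$. Lemma 4 and $\log\mathcal N_j=O(d\log2H)$ give the bound. Knowing $\theta$ solves both tasks.

### C.2 General Features

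We may assume that the features span $\mathbb R^d$. Otherwise we work in their span, where the explicit bounds below are smaller. Let $K$ be the closed convex hull of the vectors $\pm\phi(z)$, and put $h(v)=\max_{x\in K}v^\top x$. By (1), $\psi(z)\in\phi(z)-\gamma K$.

**Part (b), second bound.** Take a maximal set $X$ of pairs whose features are $\frac{1-\gamma}2$-separated in the norm with unit ball $K$. A volume comparison gives $|X|\le(1+4H)^d$.

Given $W$, choose a nonzero $v\in W$. Some $z\in X$ has $|v^\top\phi(z)|\ge\frac{1+\gamma}2h(v)>\gamma h(v)$. Then $v^\top\psi(z)\ne0$ on every instance. Lemma 4 with $X_j=X$ gives $O(d^2\log2H)$ bits.

**A parametrization of the boundary.** By John's theorem, every symmetric convex body has an invertible linear image between $d^{-1/2}\mathcal B$ and $\mathcal B$. We change coordinates so that $K$ itself lies between them. No norm bound on $\theta$ is used in what follows.

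Let $\partial C$ be the boundary of the cube $[-2,2]^d$. For $y\in\partial C$, let $q(y)$ be the nearest point of $K$ and put $v(y)=y-q(y)$. The map $v$ is continuous and odd. Moreover, $\|v(y)\|\ge1$ and $v(y)^\top q(y)=h(v(y))$.

Define $\rho>0$ by $\rho^2=(1-\gamma)/(3\sqrt d)$. By Carathéodory's theorem, we can attach to each $y$ pairs $z_0,\dots,z_d$ and weights $\lambda_0,\dots,\lambda_d$ such that
$$\sum_i|\lambda_i|\le1,\qquad\|\Phi(y)-q(y)\|\le\rho^2,\qquad\text{where }\Phi(y)=\sum_i\lambda_i\phi(z_i).$$
These choices depend only on the features and on $\gamma$. Put $\Psi(y)=\sum_i\lambda_i\psi(z_i)$.

**Lemma 5.** *Let $y,y'\in\partial C$ satisfy $\|y-y'\|\le\rho$. Then $v(y)^\top\Phi(y')>\gamma h(v(y))$. Consequently, $v(y)^\top\Psi(y')>0$ on every instance.*

*Proof.* Write $v,q$ and $v',q'$ for the values at $y$ and $y'$. Since $v'^\top(q-q')\le0$,
$$v^\top(q-q')\le(v-v')^\top(q-q')=(y-y')^\top(q-q')-\|q-q'\|^2\le\rho^2 .$$
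Also $(1-\gamma)h(v)\ge3\rho^2\|v\|$. Therefore
$$v^\top\Phi(y')\ge h(v)-\rho^2-\rho^2\|v\|>\gamma h(v).$$
The second claim follows from $\Psi(y')\in\Phi(y')-\gamma K$. ∎

**Part (b), first bound.** Let $S_j=\partial C\cap\mathrm{span}(e_1,\dots,e_{d-j+1})$, a symmetric topological sphere of dimension $d-j$. It has a $\rho$-net with at most $2d\lceil4\sqrt d/\rho\rceil^{d-j}$ points. Let $X_j$ consist of the pairs attached to these points. Then $|X_j|\le H^{(d-j)/2}d^{O(d)}$.

The Borsuk–Ulam theorem says that a continuous odd map from a $k$-sphere to $\mathbb R^k$ has a zero. Given a $j$-dimensional $W$, apply it to $y\mapsto P_{W^\perp}v(y)$ on $S_j$. This yields $y$ with $v(y)\in W$.

By Lemma 5, some pair $z$ attached to a nearby net point has $|v(y)^\top\phi(z)|>\gamma h(v(y))$. This pair is chosen from $W$ alone, and $P_W\psi(z)\ne0$ on every instance. Lemma 4 and Lemma 3(iii) bound the number of bits by
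$$\sum_{j=1}^d\log^+\frac{H^{(d-j)/2}}n+O(d^2\log d)\ \le\ \Lambda(n)+O(d^2\log d).$$

### C.3 Two Actions

**Part (c).** Let $\epsilon=\frac1{12\sqrt d}$, $\eta=\frac\epsilon{8H}$ and $T=\lceil H\ln\frac8\epsilon\rceil$. Fix an $\eta$-net of $\mathcal B$ with at most $(3/\eta)^d$ points.

The oracle first queries $x_0=e_1$. After each query $x_t$, the analyst names a net point $x_{t+1}$ within $\eta$ of $F(x_t)$. Then $|x_t^\top\theta-r(x_t)-\gamma x_{t+1}^\top\theta|\le\eta$, and so
$$\Big|e_1^\top\theta-\sum_{t<T}\gamma^tr(x_t)\Big|\le\gamma^T+\eta H\le\epsilon/4 .$$
This estimates both action values, and the greedy action loses at most $\epsilon/2$. The learner uses $T$ queries and at most $T\lceil d\log(3/\eta)\rceil$ bits. ∎

## Appendix D. Proof of Theorem 4

### D.1 The List of Designs

We keep the notation of Appendix C.2. Divide the cube into a grid of side at most $\rho/\sqrt d$, and restrict its standard Freudenthal triangulation to $\partial C$. This gives at most
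$$2d\,(d-1)!\,\lceil4\sqrt d/\rho\rceil^{d-1}$$
maximal simplices. Each has $d$ vertices and diameter at most $\rho$.

For each simplex, list all ways of selecting one attached pair at each vertex. The list has at most $H^{(d-1)/2}d^{O(d)}$ entries of $d$ pairs each. It depends only on the features and on $\gamma$.

### D.2 One Design Is Nonsingular

Fix an instance and its target policy. Let $\bar\Psi:\partial C\to\mathbb R^d$ agree with $\Psi$ at the vertices and be affine on each simplex. Lemma 5 gives $v(y)^\top\bar\Psi(y)>0$ for all $y\in\partial C$. Also $v(y)^\top y=\|v(y)\|^2+h(v(y))>0$. Hence the segment from $y$ to $\bar\Psi(y)$ avoids the origin.

It follows that $\bar\Psi/\|\bar\Psi\|$ is homotopic to the radial homeomorphism from $\partial C$ to the unit sphere. It has nonzero degree and is therefore onto. Finitely many proper subspaces cannot cover the sphere. So for some simplex with vertices $y_1,\dots,y_d$, the vectors $\Psi(y_1),\dots,\Psi(y_d)$ are linearly independent.

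Expand their determinant by multilinearity. Some choice of attached pairs $z_1,\dots,z_d$ satisfies
$$\det[\psi(z_1),\dots,\psi(z_d)]\ne0 .$$
This choice is an entry of the list, and by (1) its rewards determine $\theta$.

An informed analyst knows $\psi$, so it can find such an entry before any query is made. Split the list into groups of at most $\lfloor n/d\rfloor$ entries, and let the analyst name a group containing that entry. By Lemma 3(iii), the message has length at most
$$\log^+\frac{H^{(d-1)/2}}n+O(d\log d)\ \le\ \log^+\frac{\mathcal N_1}n+O(d\log d).$$

### D.3 The Lower Bound

This is Zanette's argument applied to the union of the possible query sets. If $2^bn<\mathcal N_1$, a union bound gives a unit vector $w$ with $|x^\top w|\le\gamma$ for every possible query $x$. Set $F(x)=(x^\top w)w/\gamma$ when $|x^\top w|\le\gamma$, and $F(x)=x$ otherwise.

The instances $M_{F,w}$ and $M_{F,-w}$ have the same transitions, and both pay zero at every possible query. Even an informed analyst cannot distinguish them. The conclusion follows as in Section 7.4. ∎
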